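# The Probe Complexity of Partial β-Partitions in Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\beta$-partition places the nodes of a graph in layers so that each node has at most $\beta$ neighbors in its own or higher layers. Latypov, Maus, Pai and Uitto [PODC 2024] base their adaptive massively parallel coloring algorithms on a deterministic local computation algorithm (LCA) for this structure. On graphs of arboricity $\alpha$, it layers all but an $\varepsilon$ fraction of the nodes with $(2/\varepsilon)^{6\log(\beta+1)/\log(\beta/2\alpha)}$ probes per node. We study how far this can be improved when $\alpha\ge2$ and $\beta\ge(2+\eta)\alpha$ for a constant $\eta>0$.

Call an LCA *sound* if it outputs a valid partial $\beta$-partition on every graph of arboricity at most $\alpha$. For deterministic sound LCAs, we show that the optimal exponent of $1/\varepsilon$ is $(1-o(1))\log(\beta+1)/\log\frac{\beta+1-\alpha}{\alpha}$ as $\beta\to\infty$. For $\beta=\Theta(\alpha)$ and small $\varepsilon$, the complexity is $\alpha^{\Theta(\log(1/\varepsilon))}$. The lower bound also holds for zero-error randomized LCAs. It implies that, for small $\delta$ and $\beta\le n^\delta$, no other sound LCA with $n^\delta$ probes can asymptotically reduce the number of rounds of their recursive partitioning scheme.

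Once errors are allowed, the exponent no longer depends on $\alpha$. A Monte Carlo LCA needs only $\varepsilon^{-O(1)}\log n$ probes. A non-uniform deterministic LCA needs only $\alpha\,\varepsilon^{-O(1)}\log n$ probes if it may be wrong on an $\varepsilon$ fraction of the nodes.

## 1 Introduction

In this paper, we ask how much of a sparse graph a node has to inspect in order to learn its layer in a peeling order. A *partial $\beta$-partition* gives each node a layer in $\mathbb N\cup\{\infty\}$ such that a node with a finite layer has at most $\beta$ neighbors in the same or higher layers. Nodes in layer $\infty$ are *unlayered*. Complete partitions of this kind yield acyclic orientations of out-degree $\beta$, and through them colorings that depend on the arboricity $\alpha$ instead of the maximum degree [BE10].

Latypov, Maus, Pai and Uitto [LMPU24] compute such partitions in the Adaptive Massively Parallel Computation (AMPC) model. Their main tool is a *coin dropping game*, an LCA that leaves an $\varepsilon$ fraction of the nodes unlayered and uses
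$$(2/\varepsilon)^{6\log(\beta+1)/\log(\beta/2\alpha)} \tag{1}$$
probes. They run it with a budget of $n^\delta$ probes, remove the layered nodes, and repeat. For $\beta=\Theta(\alpha)$, the exponent in (1) is $\Theta(\log\alpha)$. This is why their algorithm takes $O(\log\alpha)$ rounds instead of $O(1)$.

**Two guarantees.** Their Lemma 4.7 is stated with a *weak* guarantee: there is a set $S$ of at least $(1-\varepsilon)n$ nodes whose layers form a $\beta$-partition of $G[S]$. Nodes outside $S$ may report wrong layers. This is not enough for the recursion, so their Remark 4.8 strengthens it to a layering that is valid in the whole graph. We call an LCA with the stronger guarantee *sound* (Definition 3.1). The coin dropping game achieves both guarantees at the same cost. We show that their optimal costs are far apart.

**Contribution 1: The exponent of sound LCAs.** Let $Q(\alpha,\beta,\varepsilon)$ be the least $q$ such that, for every $n$, some deterministic sound LCA with $q$ probes leaves at most $\varepsilon n$ nodes unlayered on every $n$-node graph of arboricity at most $\alpha$. Put
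$$\rho=\frac{\beta+1-\alpha}{\alpha},\qquad \kappa=\frac{\log(\beta+1)}{\log\rho}.$$

**Theorem 1.1 (Optimal exponent).** *Fix $\eta>0$, and let $\alpha\ge2$ and $\beta\ge(2+\eta)\alpha$ be integers. Then*
$$(1-\xi)\,\kappa\ \le\ \liminf_{\varepsilon\to0}\frac{\log Q(\alpha,\beta,\varepsilon)}{\log(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{\log Q(\alpha,\beta,\varepsilon)}{\log(1/\varepsilon)}\ \le\ \kappa ,$$
*where $\xi=O_\eta(\log\log\beta/\log\beta)$ and $1-\xi=\Omega_\eta(1)$.*

*If also $\beta\le C\alpha$ for a constant $C$, then $Q(\alpha,\beta,\varepsilon)=\alpha^{\Theta(\log(1/\varepsilon))}$ for all $\varepsilon\le\varepsilon_0(\eta,C)$. In this case the lower bound already holds for $n=\alpha^{O(\log(1/\varepsilon))}$.*

Thus the exponent in (1) can be divided by at least $6$, but not by more than a constant that depends on $\eta$. The lower bound uses one fixed graph of maximum degree at most $3\beta$. It places no limit on the number of layers, and it also applies to zero-error randomized LCAs with a worst-case probe bound.

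**Contribution 2: Recursion does not help.** The hard graph remains hard after a sound LCA has been applied to it.

**Theorem 1.2 (Rounds of recursion).** *Let $0<\delta\le1/30$, $\alpha\ge2$ and $2\alpha\le\beta\le n^\delta$, and let $n$ exceed an absolute constant. Consider a scheme that in each round applies a sound LCA with at most $n^\delta$ probes to the graph induced by the unlayered nodes. On some $n$-node graph of arboricity at most $\alpha$, every such scheme needs more than*
$$\frac{\log\beta}{6\delta\log(2\beta/\alpha)}$$
*rounds to layer all nodes.*

For constant $\delta$ and $\beta\ge(2+\eta)\alpha$, this matches the $O(\log_{\beta/2\alpha}\beta)$ rounds of [LMPU24, Theorem 1.2]. It is a bound for schemes of this form, not for arbitrary AMPC algorithms.

**Contribution 3: Errors remove the dependence on $\alpha$.**

**Theorem 1.3 (LCAs with errors).** *Let $0<\eta\le1$, $\alpha\ge1$, $\beta\ge(2+\eta)\alpha$ and $0<\varepsilon\le1/2$. There is an exponent $c=O(\eta^{-1}\log(2/\eta))$ such that the following LCAs exist for graphs of arboricity at most $\alpha$. Both use $O_\eta(\log(1/\varepsilon))$ layers.*

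1. *A randomized LCA with $O_\eta(\varepsilon^{-c}\log n)$ probes that, with probability at least $1-1/n$, outputs a partial $\beta$-partition with at most $\varepsilon n$ unlayered nodes.*
2. *A non-uniform deterministic LCA with $O_\eta(\alpha\,\varepsilon^{-c-1}\log n)$ probes that meets the weak guarantee.*

*If $\beta/\alpha$ exceeds an absolute constant, we can take $c=1$.*

For example, take $\beta=3\alpha$, $\varepsilon=1/\alpha$ and a suitable $n=\alpha^{\Theta(\log\alpha)}$. The weak guarantee then costs $\operatorname{poly}(\alpha)$ deterministic probes, while soundness costs $\alpha^{\Theta(\log\alpha)}$. Proposition 6.3 shows that Monte Carlo LCAs need $\Omega(\alpha/(\beta\varepsilon))$ probes for small $\varepsilon$ and large $n$. So when $\beta/\alpha$ is a large constant, the first item is optimal up to the factor $\log n$.

We do not determine the exact sound exponent for a fixed $\beta$, nor the best $c$ for small $\eta$.

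### 1.1 Related Work

Lower bounds are known for LCAs that must solve a related problem on *all* nodes. Brandt, Grunau and Rozhoň [BGR21] show that coloring bounded-degree trees with a constant number of colors takes linear deterministic volume. They run the algorithm on a graph that violates the promise but is locally sparse, and our Lemma 4.2 adapts this idea. Mitrović, Rubinfeld and Singhal [MRS24] prove that orienting a forest with out-degree $r$ takes $\Omega(\sqrt n/r)$ randomized probes. Proposition 6.3 is a variant of their hidden star. We know of no earlier lower bound on the trade-off between probes and unlayered nodes.

In the MPC model, Ghaffari and Grunau [GG25] and Mitrović, Pan and Sheu [MPS26] compute partial layerings from tree-shaped views whose heaviest branches are pruned. Their bounds on the view size grow by a factor of about the out-degree per simulated layer. For large $\alpha$, they first reduce the arboricity at random. Our sound LCA also abandons the most expensive branches. It finds them by advancing all branches at equal speed, in the spirit of the balancing strategies of Charikar et al. [CFG+02]. The ratio $\rho$ already appears in the standard bound on the number of high-degree nodes [BEPS16].

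Peeling by sampling was used by Eden, Levi and Ron [ELR20] to test arboricity, with a $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ term in the complexity. Eden, Mossel and Ron [EMR22] used it to approximate arboricity. The work closest to Theorem 1.3 is that of Dai, Ghaffari and Portmann [DGP25]. They run recursive trials at geometrically decreasing speeds, and bound the average cost when the threshold is a large constant times $\alpha$. We use their schedule, and the case $c=1$ is close to their analysis. We add a fractional moment argument that reaches $(2+\eta)\alpha$, and a rule that turns random running times into consistent layers.

### 1.2 Outline

Section 2 explains the main ideas, and Section 3 fixes the model. Section 4 proves the lower bound for sound LCAs and Theorem 1.2. Section 5 gives the matching LCA and completes Theorem 1.1. Section 6 treats LCAs that may err.

## 2 High Level Challenges and Techniques

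### 2.1 What must a node see?

An LCA may choose its layer numbers freely, and it is promised that the graph is sparse. It is therefore not obvious that it has to simulate peeling at all. We show that it does.

Suppose that a node receives a finite layer although peeling the probed nodes does not remove it. We connect the unexplored edges to a graph of large minimum degree whose small subgraphs are sparse. The result violates the promise, and the algorithm must make a mistake on it. Only $\beta+2$ queries are involved in the mistake, so we can reproduce it in a graph that keeps the promise.

It remains to find a graph in which many nodes have only large peeling certificates. Suppose that each node has degree $\beta+t$, with $\alpha$ neighbors in the next level up. Removing a node requires removing $t$ neighbors first, so certificates can grow by a factor $t$ per level. The levels shrink only by a factor $(\beta+t-\alpha)/\alpha$. For $t\approx\beta/\log\beta$, the ratio of the logarithms of these two factors is $(1-o(1))\kappa$.

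### 2.2 Matching the bound

Our LCA explores all neighbors recursively at equal speed, and stops when at most $\beta$ of them are unfinished. Its running time at a node is more than $\beta+1$ times its running time at all but $\beta$ neighbors. The logarithm of the running time is therefore itself a valid layer. A moment inequality bounds the number of slow nodes.

### 2.3 Why errors help

A Monte Carlo LCA needs no certificate. It can sample neighbors at rate $O_\eta(1/\beta)$, so that the cost per level no longer depends on $\beta$. Running times are now random, and we define the layer through a low quantile of their distribution.

## 3 Model and Definitions

### 3.1 The LCA model

The input is a simple graph on $[n]$ with ordered adjacency lists. A *probe* returns the degree of a node or the $i$th entry of its list. Any node may be probed. An LCA [RTVX11] knows $n,\alpha,\beta,\varepsilon$, receives a node as a *query*, and keeps no state between queries. We count the worst-case number of probes per query and do not restrict computation. The parameters $\alpha$ and $\beta$ are integers, and logarithms are natural unless a base is shown.

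**Definition 3.1 (Sound LCA).** A deterministic LCA is *sound* if one of the following holds on all $n$-node graphs of arboricity at most $\alpha$.

- (i) Each query $v$ returns a layer $\lambda(v)$, and $\lambda$ is a partial $\beta$-partition.
- (ii) Each query $u$ returns a partial $\beta$-partition $\ell_u$ of the whole graph. The layer of $v$ is then $\min_u\ell_u(v)$.

Form (ii) is that of [LMPU24, Remark 4.8]. A randomized LCA has *zero error* if it is sound for every value of its random string.

An *$R$-round scheme* applies $R$ sound LCAs in succession. Each runs on the subgraph induced by the nodes that are still unlayered, with any numbering of the nodes and any order of the lists.

### 3.2 Arboricity

The arboricity of a graph is the least number of forests that cover its edges. We use three standard facts. A graph of arboricity at most $\alpha$ has an orientation of out-degree at most $\alpha$. Each of its nonempty subgraphs has a node of degree less than $2\alpha$. Conversely, a graph with an *acyclic* orientation of out-degree at most $\alpha$ has arboricity at most $\alpha$.

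### 3.3 Certificates

**Definition 3.2 (Certificate).** A *peeling sequence* is a sequence of distinct nodes, each of which has at most $\beta$ neighbors that do not precede it in the sequence. A set $T$ *certifies* $v$ if some peeling sequence within $T$ contains $v$.

In the language of [LMPU24], $T$ certifies $v$ exactly when $v$ has a finite layer in the $T$-induced $\beta$-partition.

A query *touches* the queried node and all nodes named in its probes or their answers. To *rewire $G$ outside $T$* means to do the following. We keep $G[T]$, including the list positions of its edges, and discard all edges with no endpoint in $T$. Every list entry of a node of $T$ that leaves $T$ is redirected to a node outside $T$, with different entries going to different nodes. We may then add edges outside $T$. A query that touches only nodes of $T$ runs identically after rewiring.

## 4 A Lower Bound for Partial β-partition

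In this section, we prove the following theorem. Throughout, $\alpha\ge2$ and $\beta\ge2\alpha$. For an integer $t$ with $2\le t\le\beta$, let $\rho_t=(\beta+t-\alpha)/\alpha>1$.

**Theorem 4.1 (Lower bound).** *There is an absolute constant $C_1$ with the following property. Let $k,R\ge1$ and*
$$\psi=\tfrac14\,(1-1/\rho_t)\,\rho_t^{-Rk},\qquad\text{and suppose that}\qquad \psi n\ge C_1\beta^8(\beta+t)^k .$$
*Then there is an $n$-node graph of arboricity at most $\alpha$ and maximum degree at most $3\beta$ on which every $R$-round scheme with $q$ probes per query and $2q+2\le t^k$ leaves at least $\psi n$ nodes unlayered.*

The graph does not depend on the scheme. For zero-error LCAs, the conclusion therefore holds for every random string.

### 4.1 Sound LCAs Need Certificates

**Lemma 4.2 (Certificates are necessary).** *Consider a sound LCA with $q$ probes for $n$-node graphs, where $n\ge C_1\beta^8\tau$ and $\tau=2q+2$. Let $G$ have $n$ nodes, arboricity at most $\alpha$ and maximum degree at most $3\beta$. If the LCA gives $v$ a finite layer in $G$, then some set of at most $\tau$ nodes certifies $v$.*

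*Proof.* Let $T$ consist of $v$ and the nodes touched by a query that gives $v$ a finite layer. Then $|T|\le\tau$. Suppose that $T$ does not certify $v$. Take a maximal peeling sequence within $T$, and let $K$ be the rest of $T$. Then $v\in K$, and every node of $K$ has at least $\beta+1$ neighbors in $K\cup([n]\setminus T)$.

*A graph on which the LCA errs.* Let $H$ be the graph of Lemma 4.3 below for $s=6\beta\tau$, with its independent set $I$. Place $H$ on nodes outside $T$. Rewire $G$ outside $T$ by sending the at most $3\beta\tau\le|I|$ outgoing entries to distinct nodes of $I$, and call the result $G'$. Every node of $U=K\cup V(H)$ has at least $\beta+1$ neighbors in $U$.

Run the LCA on $G'$. Let $\lambda$ be its layering in case (i) of Definition 3.1, and the output of the chosen query in case (ii). The chosen query runs as it did on $G$, so $\lambda(v)<\infty$. Let $w$ minimize $\lambda$ on $U$. Then $\lambda(w)<\infty$, and $w$ has neighbors $w_1,\dots,w_{\beta+1}$ with $\lambda(w_i)\ge\lambda(w)$.

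*A sparse graph with the same error.* In case (i), let $T'$ be the set touched by the queries $w,w_1,\dots,w_{\beta+1}$ on $G'$. In case (ii), let $T'=T\cup\{w,w_1,\dots,w_{\beta+1}\}$. In both cases $|T'|\le(\beta+2)\tau\le s$. Rewire $G'$ outside $T'$ by sending each outgoing entry to a new leaf, and call the result $G''$. Both rewirings fit into $n$ nodes if $C_1$ is large, since $G'$ has $O(\beta^8\tau)$ edges.

The graph $G''$ contains all edges $ww_i$, and the relevant queries give the same answers as on $G'$. So the output on $G''$ is not a partial $\beta$-partition. We obtain a contradiction by showing that $G''$ has arboricity at most $\alpha$.

We claim that every nonempty $X\subseteq T'\cap V(H)$ contains a node with at most two $G'$-neighbors in $X\cup T$. Suppose not, and let $a=|X\cap I|$, $r=|X\setminus I|$ and $e=|E(H[X])|$. A node of $I$ has at most one neighbor in $T$, and the other nodes of $H$ have none. Hence $2e\ge2a+3r$. Since $I$ is independent, also $e\ge2a$. Thus $5e\ge6(a+r)$, which contradicts Lemma 4.3.

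By the claim, $G''$ can be built from a subgraph of $G[T]$ by repeatedly adding a node with at most two edges to the existing nodes. As $\alpha\ge2$, these edges can be put in different forests. So the arboricity stays at most $\alpha$. ∎

The graph $H$ comes from the usual first-moment argument for local sparsity.

**Lemma 4.3.** *For every $s\ge1$ there is a graph $H$ with minimum degree at least $\beta+1$, with $O(\beta^7s)$ edges, and with an independent set $I$ of size at least $s/2$, in which every nonempty set $X$ of at most $s$ nodes spans fewer than $6|X|/5$ edges.*

*Proof.* Let $b=\beta+1$ and $N=Cb^6s$ for a large integer constant $C$. Take a random bipartite graph with $N$ nodes per side and edge probability $p=4b/N$. By Chebyshev's inequality, it has between $2bN$ and $6bN$ edges with probability more than $2/3$.

For $x\le s$, the probability that some $x$ nodes span at least $j=\lceil6x/5\rceil$ edges is at most
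$$\Big(\frac{2eN}{x}\Big)^x\Big(\frac{ex^2p}{2j}\Big)^j\le\Big(\frac{2eN}{x}\Big)^x(2xp)^{6x/5}=\Big(2e(8b)^{6/5}(x/N)^{1/5}\Big)^x\le4^{-x}.$$
These probabilities sum to at most $1/3$, so some outcome has both properties.

Repeatedly delete nodes of degree at most $\beta$. This deletes at most $2\beta N<2bN$ edges, so a nonempty graph $H$ remains. It spans at least $3|V(H)|/2$ edges, and hence has more than $s$ nodes. Let $I$ be its larger side. ∎

### 4.2 A Graph with Large Certificates

Let $L=Rk$, $d=\beta+t$ and $D=d-\alpha$. We first build a multigraph with levels $0,\dots,L$. Level $j$ has $N_j$ nodes, where
$$N_L=\alpha+1,\qquad N_j=\lceil\rho_tN_{j+1}\rceil .$$
Level $L$ is a clique. Every node of a level $j<L$ sends $\alpha$ edges to level $j+1$, and these edges are spread as evenly as possible over that level. Since $DN_{j+1}\le\alpha N_j<DN_{j+1}+\alpha$, each node above level $0$ has $D$ or $D+1$ downward edges. Label the downward edges at each node with distinct elements of $\mathbb Z_d$.

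The graph $\Gamma$ is a lift of this multigraph. Its nodes are the pairs $(x,z)$, where $x$ is a node of the multigraph and $z\in\mathbb Z_d^k$. The level of $(x,z)$ is that of $x$. Let $\mathbf e_0,\dots,\mathbf e_{k-1}$ be the unit vectors. For every $z$, we add the following edges.

- A clique edge $xx'$ gives the edge between $(x,z)$ and $(x',z)$.
- A downward edge with label $i$, from $x$ in level $j+1$ to $y$ in level $j$, gives the edge between $(x,z)$ and $(y,\ z+i\,\mathbf e_{j\bmod k})$.

Parallel edges have different labels, so $\Gamma$ is simple. Every node above level $0$ has degree at least $\beta+t$, and all degrees are at most $d+1\le3\beta$. Orient the edges upward and each clique acyclically. This orientation is acyclic with out-degree at most $\alpha$, so $\Gamma$ has arboricity at most $\alpha$.

**Lemma 4.4 (Certificates are large).** *Let $0\le a\le L-k$, and let $\Gamma'$ be an induced subgraph of $\Gamma$ that contains all nodes of level at least $a$. If a peeling sequence of $\Gamma'$ contains a node of level at least $a+k$, then it contains at least $t^k$ nodes of level $a$.*

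*Proof.* A node above level $a$ has degree at least $\beta+t$ in $\Gamma'$. If it occurs in the sequence, at least $t$ of its neighbors precede it.

For $0\le j\le k$, a *$j$-cell* is a connected component of the graph formed by levels $a,\dots,a+j$ and the non-clique edges between them. For $j<k$, none of these edges changes coordinate $(a+j)\bmod k$. That coordinate is therefore constant on each $j$-cell.

Call a node $y$ of level $a+j$ *leading* if both of the following hold:

- It occurs in the sequence before all other level-$(a+j)$ nodes of its $j$-cell.
- If $j\ge1$, all neighbors that precede it lie in level $a+j-1$.

We show by induction on $j$ that the $j$-cell $Z$ of a leading node $y$ contains at least $t^j$ level-$a$ nodes of the sequence. For $j=0$, the node $y$ itself suffices.

Let $j\ge1$. At least $t$ downward neighbors precede $y$. They differ in coordinate $(a+j-1)\bmod k$, so they lie in distinct $(j-1)$-cells $Z_1,\dots,Z_t\subseteq Z$. Let $y_i$ be the first level-$(a+j-1)$ node of $Z_i$ in the sequence. It precedes $y$. Its upward neighbors lie in $Z$, so none of them precedes $y$, and hence none precedes $y_i$. It has no neighbors in its own level, since $a+j-1<L$. Thus $y_i$ is leading, and each $Z_i$ contributes $t^{j-1}$ nodes.

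Finally, let $y$ be the first node of the sequence whose level is at least $a+k$. Some neighbor precedes it, and all such neighbors have level below $a+k$. So $y$ has level exactly $a+k$ and is leading. ∎

### 4.3 The Lower Bound

*Proof of Theorem 4.1.* Let $c=1/(\rho_t-1)\le\alpha$. From $N_j\le\rho_tN_{j+1}+1$ we get $N_j+c\le\rho_t(N_{j+1}+c)$. Hence $N_j\le2(\alpha+1)\rho_t^{L-j}$. Summing over $j$ shows that level $L$ holds at least a $2\psi$ fraction of the nodes of $\Gamma$. In particular, $\Gamma$ has at most $(\alpha+1)d^k/(2\psi)\le n$ nodes.

Let $G$ consist of as many disjoint copies of $\Gamma$ as fit into $n$ nodes, together with isolated nodes. The copies cover at least half of the nodes, so at least $\psi n$ nodes have level $L$.

We show by induction that all nodes of level at least $rk$ are unlayered after $r\le R$ rounds. This is trivial for $r=0$. Suppose that it holds for some $r<R$. The residual graph then has at least $\psi n\ge C_1\beta^8(2q+2)$ nodes, so Lemma 4.2 applies to it. Every node layered in the next round is thus certified by at most $2q+2\le t^k$ nodes. By Lemma 4.4 with $a=rk$, applied in the relevant copy of $\Gamma$, certifying a node of level at least $(r+1)k$ takes more than $t^k$ nodes. This completes the induction, and $r=R$ gives the theorem. ∎

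*Proof of Theorem 1.2.* Take $t=\beta$, and let $k$ be the least integer with $\beta^k\ge2n^\delta+2$. Since $4\le\beta\le n^\delta$, we have $\beta^k\le n^{3\delta}$ and $(2\beta)^k\le n^{4.5\delta}$. Also $3\le\rho_t\le2\beta/\alpha$.

Suppose that $1\le R\le\log\beta/(6\delta\log(2\beta/\alpha))$. As $k\le3\delta\log n/\log\beta$, we get $\rho_t^{Rk}\le\sqrt n$. For large $n$, it follows that
$$\psi n\ge\sqrt n/6\ge C_1n^{12.5\delta}\ge C_1\beta^8(2\beta)^k .$$
By Theorem 4.1, some nodes are unlayered after $R$ rounds. ∎

## 5 A Matching LCA for Partial β-partition

In this section, we prove the upper bound. It only needs $\beta\ge2\alpha$. We write $b=\beta+1$.

**Theorem 5.1 (Upper bound).** *Let $\alpha\ge1$, $\beta\ge2\alpha$ and $k\ge2$. There is a deterministic sound LCA with at most $2b^k$ probes and layers $0,\dots,k$ that, on graphs of arboricity at most $\alpha$, leaves at most*
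$$2\,(1+k/\log\rho)\,\rho^{-(k-1)}\,n$$
*nodes unlayered.*

### 5.1 The Exploration

The process $\mathrm{Run}(v)$ proceeds in steps.

1. In its first step, it probes $\deg(v)$. It halts if $\deg(v)\le\beta$.
2. Otherwise, it creates a separate copy of $\mathrm{Run}(u)$ for each neighbor $u$, and works in *passes*. In a pass, each unfinished copy takes one step, which counts as a step of $\mathrm{Run}(v)$.
3. It halts after the first pass that leaves at most $\beta$ copies unfinished.

The name of a neighbor is probed only when its copy takes its first step. So each step makes at most two probes. The recursion is well defined, because step $x$ of a process is a step of a copy with number less than $x$.

Let $f(v)$ be the number of steps and $m(v)$ the number of passes. If $\deg(v)\le\beta$, then $m(v)=0$. Otherwise, $m(v)$ is the $b$th largest value of $f$ among the neighbors of $v$. A node with $f=\infty$ has more than $\beta\ge2\alpha$ neighbors with $f=\infty$, so there are no such nodes. We have
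$$f(v)=1+\sum_{u\in N(v)}\min\{f(u),m(v)\}\ \ge\ 1+b\,m(v), \tag{2}$$
and at most $\beta$ neighbors $u$ satisfy $f(u)>m(v)$.

### 5.2 Analysis

**Lemma 5.2 (Moment bound).** *If $0<\theta\le1$ and $b^\theta<\rho$, then*
$$W:=\sum_vf(v)^\theta\le\frac{bn}{\alpha(\rho-b^\theta)} .$$

*Proof.* Suppose that $m=m(v)\ge1$, and let $g=f(v)-1$. We use that $x^\theta\ge xm^{\theta-1}$ for $0\le x\le m$, and that $m\le g/b$. By (2),
$$\sum_{u\in N(v)}\min\{f(u),m(v)\}^\theta\ \ge\ g\,m^{\theta-1}\ \ge\ b^{1-\theta}g^\theta\ \ge\ b^{1-\theta}\big(f(v)^\theta-1\big).$$
The outer inequality also holds when $m(v)=0$. We sum it over all $v$.

Fix an orientation of out-degree at most $\alpha$. An edge directed from $x$ to $y$ contributes
$$\min\{f(y),m(x)\}^\theta+\min\{f(x),m(y)\}^\theta\le m(x)^\theta+f(x)^\theta\le(1+b^{-\theta})f(x)^\theta$$
to the left side. Hence $b^{1-\theta}(W-n)\le\alpha(1+b^{-\theta})W$. This rearranges to $(b-\alpha-\alpha b^\theta)W\le bn$, and $b-\alpha=\alpha\rho$. ∎

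*Proof of Theorem 5.1.* On query $v$, simulate $\mathrm{Run}(v)$ for $b^k$ steps. Output $\lfloor\log_bf(v)\rfloor$ if it halts, and $\infty$ otherwise. By (2), all but at most $\beta$ neighbors of $v$ satisfy $f(u)\le m(v)<f(v)/b$. If $v$ is layered, these neighbors lie in strictly lower layers. So the LCA is sound in form (i). Reporting the layers of all copies that halted gives form (ii) as well.

Choose $\theta$ with $b^\theta=\rho^{1-1/k}$. Since $1<\rho\le b$, Lemma 5.2 applies. Using $b\le2(b-\alpha)$ and $1/(1-e^{-x})\le1+1/x$, we get
$$W\le\frac{2n}{1-\rho^{-1/k}}\le2n\,(1+k/\log\rho).$$
Every unlayered node contributes more than $b^{k\theta}=\rho^{k-1}$ to $W$. ∎

### 5.3 The Exponent

*Proof of Theorem 1.1.* In Theorem 5.1, it suffices to take $k=(1+o(1))\log(1/\varepsilon)/\log\rho$ as $\varepsilon\to0$. So the upper limit is at most $\kappa$.

For the lower limit, apply Theorem 4.1 with $R=1$, the largest $k$ for which $\psi>\varepsilon$, and large $n$. It gives $2Q+2>t^k$. The lower limit is therefore at least $\log t/\log\rho_t$.

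Take $t=\lceil\beta/\log\beta\rceil$. Then
$$\frac{\rho_t}{\rho}=1+\frac{t-1}{\beta+1-\alpha}\le1+\frac{2}{\log\beta}.$$
Since $\rho>1+\eta$,
$$\frac{\log t/\log\rho_t}{\kappa}\ \ge\ \frac{\log t}{\log(\beta+1)}\cdot\Big(1+\frac{2}{\log\beta\cdot\log(1+\eta)}\Big)^{-1}.$$
The right side is $1-O_\eta(\log\log\beta/\log\beta)$, and it is also $\Omega_\eta(1)$.

Now let $\beta\le C\alpha$, and take $t=\beta$. Both $\rho$ and $\rho_t$ lie in $[1+\eta,2C]$. For $\varepsilon\le\varepsilon_0(\eta,C)$, the value of $k$ is thus $\Theta(\log(1/\varepsilon))$ in both theorems, with constants that depend only on $\eta$ and $C$. This gives $Q=\alpha^{\Theta(\log(1/\varepsilon))}$. The size condition of Theorem 4.1 holds once $n\ge C_1\beta^8(2\beta)^k/\varepsilon=\alpha^{O(\log(1/\varepsilon))}$. ∎

## 6 Partial β-partition with Errors

In this section, we prove Theorem 1.3 and a lower bound for Monte Carlo LCAs. Set
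$$\gamma=\frac{\eta}{30},\qquad B=\frac{1-3\gamma}{1+\gamma}\,\beta,\qquad h=\Big\lceil\frac{4}{\gamma^2}\log\frac4\gamma\Big\rceil,\qquad\Lambda=\frac{(1-\gamma)B}{2\alpha}.$$
Then $\Lambda\ge(1-5\gamma)\beta/(2\alpha)\ge1+\eta/4$. We use the standard bounds for a Poisson variable $Z$ with mean $\mu$:
$$\Pr[Z\le\mu-y]\le e^{-y^2/(2\mu)},\qquad\Pr[Z\ge\mu+y]\le e^{-y^2/(2(\mu+y))}.$$

### 6.1 The Sampled Exploration

The process $\mathrm{Try}(v)$ probes $\deg(v)$ in its first time unit. It then runs independent *stages* $i=1,2,\dots$ on the schedule of [DGP25]: stage $i$ takes one step in each time unit that is a multiple of $2^i$.

1. For each position in the list of $v$, stage $i$ creates a Poisson number of copies of $\mathrm{Try}$ for that neighbor, with mean $ih/B$. All these numbers and all copies are independent.
2. The first step of the stage is idle. After it, the stage works in passes. A pass advances each unfinished copy by one time unit, using one step per copy.
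3. The stage ends when at most $ih$ copies are unfinished, either after the idle step or at the end of a pass.

The process halts as soon as some stage ends. If stage $i$ needs $Y_i$ non-idle steps, the halting time is
$$F(v)=\min_i\,2^i(1+Y_i)\ \ge\ 2.$$

As before, a neighbor is probed only when its copy starts. During the first $x$ time units, the copies advance by at most $\sum_i\lfloor x/2^i\rfloor\le x-1$ units in total. By induction, the process is well defined and makes at most $2x$ probes in that time.

For an integer $x\ge0$, let
$$A_v(x)=\sum_{u\in N(v)}\Pr[F(u)>x].$$
The number of copies in stage $i$ that need more than $x$ time units is Poisson with mean $ihA_v(x)/B$. The stage ends within $x$ passes exactly when this number is at most $ih$.

### 6.2 Analysis

**Lemma 6.1 (No early halting).** *If $A_v(x)\ge(1+\gamma)B$, then $\Pr[F(v)\le2x]<\gamma$.*

*Proof.* If $F(v)\le2x$, then some stage ends within $x$ passes. For stage $i$, this has probability at most $e^{-\gamma^2ih/4}\le(\gamma/4)^i$. The sum over $i$ is less than $\gamma$. ∎

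**Lemma 6.2 (Moment bound).** *Let $\theta=\min\{1,\ \log\Lambda/(2\log(8h))\}$. Then $\sum_v(\mathbb E F(v))^\theta\le40n/\eta$.*

*Proof.* Let $m(v)$ be the least $x\ge0$ with $A_v(x)\le(1-\gamma)B$. When $m(v)$ is finite, put
$$g(v)=\frac1B\sum_{u\in N(v)}\mathbb E\min\{F(u),m(v)\}=\frac1B\sum_{x<m(v)}A_v(x)\ \ge\ (1-\gamma)\,m(v).$$

*The expected halting time.* Stage $i$ fails to end within $m(v)$ passes with probability at most $e^{-\gamma^2ih/2}\le1/4$. Its first $m(v)$ passes use at most $ih\,g(v)$ steps in expectation. Consider the first stage that ends within $m(v)$ passes. Since the stages are independent,
$$\mathbb EF(v)\le\sum_{i\ge1}4^{1-i}\,2^i\,(1+ih\,g(v))=4+8h\,g(v)=:z(v).$$
Note that also $m(v)\le z(v)$.

In particular, $F(v)$ is almost surely finite whenever $m(v)$ is finite. Letting $x\to\infty$ in $A_v(x)$ shows that a node with $m=\infty$ has at least $(1-\gamma)B>2\alpha$ neighbors with $m=\infty$. Hence there are no such nodes.

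*Summing over the graph.* As in Lemma 5.2, for $m(v)\ge1$ we have
$$\sum_{u\in N(v)}\mathbb E\big[\min\{F(u),m(v)\}^\theta\big]\ \ge\ m(v)^{\theta-1}Bg(v)\ \ge\ (1-\gamma)B\,g(v)^\theta\ \ge\ \frac{2\alpha\Lambda}{(8h)^\theta}\big(z(v)^\theta-4\big).$$
The outer inequality also holds for $m(v)=0$, where $z(v)=4$.

By Jensen's inequality, the term for $u$ on the left is at most $\min\{z(u),z(v)\}^\theta$. Let $W=\sum_vz(v)^\theta$. Charge each edge to its tail in an orientation of out-degree at most $\alpha$. The left sides then sum to at most $2\alpha W$.

Since $(8h)^\theta\le\sqrt\Lambda$, either $W\le4n$ or $\sqrt\Lambda\,(W-4n)\le W$. In both cases $W\le4n/(1-\Lambda^{-1/2})\le40n/\eta$. ∎

### 6.3 The LCAs

*Proof of Theorem 1.3.* Let $c=1/\theta=O(\eta^{-1}\log(2/\eta))$. If $\beta/\alpha$ exceeds a sufficiently large absolute constant, we may use $\eta=1$, and then $\Lambda\ge(8h)^2$ and $c=1$. Let $J$ be the least integer with $2^{(J-1)\theta}\ge80/(\eta\varepsilon)$.

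On query $v$, use a random string that belongs to $v$ to simulate $r$ independent copies of $\mathrm{Try}(v)$, each for $2^J$ time units. Let $\hat p_j(v)$ be the fraction that halt by time $2^j$. Output the least $j\in\{1,\dots,J\}$ with $\hat p_j(v)\ge2\gamma$, or $\infty$ if there is none. This takes $O_\eta(r\,\varepsilon^{-c})$ probes.

Let $p_j(v)=\Pr[F(v)\le2^j]$. Call $v$ *accurate* if $|\hat p_j(v)-p_j(v)|\le\gamma$ for all $j\le J$. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that the empirical distribution function of $r$ independent samples is everywhere within $\gamma$ of the true one, except with probability $2e^{-2r\gamma^2}$. So this bounds the probability that $v$ is inaccurate.

*Accurate nodes are consistent.* Let $v$ be accurate with layer $j<\infty$. Then $p_j(v)\ge\gamma$, so Lemma 6.1 gives $A_v(2^{j-1})<(1+\gamma)B$. An accurate neighbor $u$ of layer at least $j$ has $p_{j-1}(u)<3\gamma$. For $j=1$, this holds because $F(u)\ge2$. Such a neighbor contributes more than $1-3\gamma$ to $A_v(2^{j-1})$. There are thus at most $(1+\gamma)B/(1-3\gamma)=\beta$ of them.

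*Few accurate nodes are unlayered.* Such a node has $p_J(v)<3\gamma<1/2$, and hence $\mathbb EF(v)>2^{J-1}$. By Lemma 6.2, there are at most $\varepsilon n/2$ of them.

For the first item, take $r=O(\gamma^{-2}\log n)$. All nodes are then accurate with probability at least $1-1/n$.

For the second item, we fix the random strings by a union bound. On a given graph, nodes are inaccurate independently. So at least $\varepsilon n/2$ are inaccurate with probability at most $4^ne^{-r\gamma^2\varepsilon n}$. There are at most $(n+2)^{(2\alpha+1)n}$ inputs of arboricity at most $\alpha$, counting list orders. For a suitable $r=O(\gamma^{-2}\varepsilon^{-1}\alpha\log n)$, one choice of strings therefore leaves fewer than $\varepsilon n/2$ inaccurate nodes on every input. Fix this choice, and let $S$ be the set of accurate nodes with finite layers. Then $|S|\ge(1-\varepsilon)n$, and the layers form a $\beta$-partition of $G[S]$. ∎

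### 6.4 A Lower Bound for Monte Carlo LCAs

**Proposition 6.3.** *Let $\alpha\ge1$, $\beta\ge2\alpha$ and $\varepsilon\le\alpha/(C_2\beta)$ for a large absolute constant $C_2$. Let $n$ be large in terms of $\alpha,\beta,\varepsilon$. Suppose that a randomized LCA returns one layer per query and, on every $n$-node graph of arboricity at most $\alpha$, outputs with probability at least $0.99$ a partial $\beta$-partition with at most $\varepsilon n$ unlayered nodes. Then it uses $\Omega(\alpha/(\beta\varepsilon))$ probes.*

*Proof.* Let $M=4(\beta+1)$ and $\Delta=\lfloor\alpha/(16\varepsilon)\rfloor\ge M$. Suppose that the LCA uses at most $\Delta/(100M)$ probes. Let $G_0$ consist of as many disjoint copies of $K_{\alpha,\Delta}$ as fit, together with isolated nodes. Call the nodes of degree $\Delta$ *hubs*. There are at least $4\varepsilon n$ of them.

Choose hubs $w,u_1,\dots,u_M$ independently and uniformly. Given $w$, they lie in different copies with probability at least $0.99$. If they do not, let $G_1=G_0$. Otherwise, choose distinct random neighbors $x_1,\dots,x_M$ of $w$, and a random neighbor $y_i$ of each $u_i$. Obtain $G_1$ by replacing the edges $wx_i$ and $u_iy_i$ with $wu_i$ and $x_iy_i$, in the same list positions. Orient edges from non-hubs to hubs, from $x_i$ to $y_i$, and from $u_i$ to $w$. This shows that $G_1$ has arboricity at most $\alpha$.

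Fix a random string for which the output $\lambda$ on $G_0$ leaves at most $\varepsilon n$ nodes unlayered. Given the chosen hubs, each edge is replaced with probability at most $M/\Delta$. So each of these hubs changes its answer on $G_1$ with probability at most $0.01$.

Sort the hubs by $\lambda$. With probability at least $1/4$, the hub $w$ is in the lowest quarter, rounded up. Condition on such a $w$. Then $\lambda(w)<\infty$, and each $u_i$ has $\lambda(u_i)<\lambda(w)$ with probability at most $1/4$. In expectation, at most $0.26M$ of the $u_i$ are lower than $w$ or change their answer. By Markov's inequality, more than $3M/4$ do so with probability at most $0.35$.

Hence, with conditional probability above $1/2$, the node $w$ keeps its finite layer in $G_1$ and has at least $M/4=\beta+1$ neighbors in the same or higher layers. The overall failure probability on $G_1$ exceeds $0.99/8>0.01$. The LCA therefore fails too often on some fixed graph, a contradiction. ∎
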